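# Lagrange Multipliers of the Relaxed Problem in Binary Tomographic Reconstruction: Uniqueness and Sharp Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bergounioux and Srour relaxed the binary constraint of a planar reconstruction problem to $0\le u\le 1$, $(u,1-u)_2\le\alpha$. They proved that every solution $u_\alpha$ has a multiplier $(q_\alpha,r_\alpha)$ consisting of a measure and a number. We show that $q_\alpha$ can be taken to be an explicit $L^2$ function and that, except in one degenerate case, the multiplier is unique. We then let $\alpha\to0$ with regularization weight $\lambda=\mu\alpha$, assuming that no constant image solves the limit problem. Along subsequences the solutions converge to binary images, and we identify the limits of $q_\alpha$ and $\alpha r_\alpha$. If moreover the adjoint of the observation operator is smoothing, we prove that $r_\alpha=\frac\mu2\|\nabla u_\alpha\|^2-2\Lambda_*\alpha+o(\alpha)$ and that the relaxation changes the optimal value by $\Lambda_*\alpha^2+o(\alpha^2)$. Here $\Lambda_*$ is the minimum of an explicit curvature functional over the limit solutions, which need not be unique or nondegenerate.

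**Key words:** *binary tomography, relaxation, Lagrange multipliers, double obstacle problem, asymptotic expansion*

**Mathematics Subject Classification:** *49K20, 49J45, 35R35*

---

## 1 Introduction

This paper is concerned with the optimality system of a relaxed model for recovering a binary axially symmetric object from one radiograph. The binary model is

$$(\mathcal P)\qquad \min_{A\subset\Omega}\ G(1_A)+\sigma P(A),\qquad G(u):=\tfrac12\|Hu-g\|^2,$$

where

1. $\Omega\subset\mathbb R^2$ is open, bounded and connected, with $C^\infty$ boundary and outer normal $n$;
2. $P(A)$ is the perimeter of $A$ in $\Omega$, that is, the mass of the measure $|\nabla 1_A|$, and $\sigma>0$;
3. $H$ is a bounded linear operator on $L^2(\Omega)$. In tomography $H=BH_o$, where $B$ is a convolution and
$$(H_ou)(y,\xi_2)=2\int_{|y|}^{\infty}u(\xi_1,\xi_2)\frac{\xi_1\,d\xi_1}{\sqrt{\xi_1^2-y^2}};$$
4. $g\in L^2(\Omega)$ is the datum.

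We write $\|\cdot\|$ and $(\cdot,\cdot)_2$ for the norm and inner product of $L^2(\Omega)$. We set $W(t)=t(1-t)$ and $K=\{u\in H^1(\Omega):0\le u\le1\}$.

Problem $(\mathcal P)$ was treated by penalization by Abraham, Bergounioux and Trélat [1]. Bergounioux and Srour [4] replaced it, for $\alpha,\lambda>0$, by

$$(\mathcal P_\alpha)\qquad\begin{cases}\min F(u):=G(u)+\dfrac\lambda2\|\nabla u\|^2,\\[1mm] u\in K,\quad \int_\Omega W(u)\le\alpha .\end{cases}$$

Let $u_\alpha$ be a solution, $v_\alpha=1-u_\alpha$ and $p_\alpha=H^*(Hu_\alpha-g)$. Their main result [4, Theorem 3.3 and Corollary 3.4] provides a measure $q_\alpha$, obtained in $L^\infty(\Omega)'$, and a number $r_\alpha\ge0$ such that

$$(p_\alpha+r_\alpha v_\alpha,u-u_\alpha)_2+\lambda(\nabla u_\alpha,\nabla(u-u_\alpha))_2+\langle q_\alpha,u-u_\alpha\rangle\ge0,\tag{1.1a}$$
$$\langle q_\alpha,v-v_\alpha\rangle+r_\alpha(u_\alpha,v-v_\alpha)_2\ge0,\tag{1.1b}$$
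$$r_\alpha\,[(u_\alpha,v_\alpha)_2-\alpha]=0,\tag{1.1c}$$

for all nonnegative $u\in H^1\cap L^\infty$ and $v\in L^\infty$. The result gives no regularity or uniqueness of the multipliers and no information on their dependence on $\alpha$. The limit $\alpha\to0$ is ruled out in [4], because nonconstant binary functions are not in $H^1$. Later, Srour and Jradeh [18] proposed a numerical scheme for the optimality system, Bergounioux and Haddou [3] studied a discrete relaxation, and Bergounioux and Trélat [5] worked in fractional Sobolev spaces.

The closest asymptotic results concern phase field models, in which $\int W(u)$ is penalized with a prescribed weight. For convergence of minimizers we refer to Modica [17], Blowey and Elliott [7] and, in binary recovery, Brett, Dedner and Elliott [8]. Limits of first order conditions are obtained in [2, 6], and the limit of the multiplier of a mass constraint is due to Luckhaus and Modica [16]. For the mass constrained energy, Dal Maso, Fonseca and Leoni [12] and Leoni and Murray [15] determined the correction that is linear in the interface width. It vanishes for symmetric subquadratic wells. In $(\mathcal P_\alpha)$ the weight of $\int W(u)$ is the unknown $r_\alpha$ itself, and the correction we need is quadratic in the width.

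We improve the theorem of [4] in three steps.

- For all $\alpha,\lambda>0$, system (1.1) holds pointwise with an explicit $q_\alpha\in L^2(\Omega)$. The number $r_\alpha$ and the Radon measure $q_\alpha$ are unique unless $u_\alpha\equiv\frac12$ and $\alpha=|\Omega|/4$ (Theorem 2.2). This step uses classical tools.
- The obstruction to $\alpha\to0$ disappears when $\lambda=\mu\alpha$ with $\mu>0$ fixed. The limit is a binary problem $(\mathcal Q)$, and every nonconstant solution of $(\mathcal P)$ solves $(\mathcal Q)$ for a suitable $\mu$. If no constant image solves $(\mathcal Q)$, then $\alpha r_\alpha$ and $q_\alpha$ have explicit subsequential limits (Theorem 3.4).
- If in addition $H^*$ maps $L^2(\Omega)$ continuously into every $C^k(\overline\Omega)$, our main result (Theorem 4.7) gives
$$r_\alpha=\frac\mu2\|\nabla u_\alpha\|^2-2\Lambda_*\alpha+o(\alpha),\qquad \min(\mathcal P_\alpha)=\min(\mathcal Q)+\Lambda_*\alpha^2+o(\alpha^2),$$
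with $\Lambda_*$ explicit. The multiplier, which is of order $1/\alpha$, is thus determined up to a relative error $o(\alpha^2)$. No uniqueness or second order condition is imposed on $(\mathcal Q)$.

Section 2 treats a fixed $\alpha$. Section 3 passes to the limit, and Section 4 establishes the expansions.

## 2 The Relaxed Problem

Problem $(\mathcal P_\alpha)$ has a solution [4, Theorem 2.2]. In proofs we often write $u,r$ for $u_\alpha,r_\alpha$, and $W$ for $W(u)$.

### 2.1 A Qualification Argument

The integral constraint is concave, so its linearization lies inside the feasible set and no penalization is needed. The Slater point below is a polynomial version of the test function in [4, Lemma 3.1].

**Lemma 2.1.** *If $u$ solves $(\mathcal P_\alpha)$, there is $r\ge0$ satisfying (1.1c) and*
$$\lambda(\nabla u,\nabla(v-u))_2+(p_\alpha+r(1-2u),v-u)_2\ge0\qquad\forall v\in K.\tag{2.1}$$

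*Proof.* If $\int W(u)<\alpha$ or $\alpha\ge|\Omega|/4$, then $u+t(v-u)$ is feasible for small $t>0$, and we take $r=0$.

Otherwise $u$ is none of the constants $0,\frac12,1$. An $H^1$ function with finitely many values is constant, so $\bar u=3u^2-2u^3\in K$ satisfies
$$(1-2u,\bar u-u)_2=-\int_\Omega(1-2u)^2W(u)<0 .$$
Since $\int W(v)\le\alpha+(1-2u,v-u)_2$, the function $u$ minimizes the convex functional $F$ on $\{v\in K:(1-2u,v-u)_2\le0\}$. The Kuhn–Tucker theorem, with Slater point $\bar u$, gives (2.1). □

### 2.2 Optimality System for $(\mathcal P_\alpha)$

**Theorem 2.2.** *Let $u_\alpha$ solve $(\mathcal P_\alpha)$. Then $u_\alpha\in H^2(\Omega)\subset C(\overline\Omega)$ and $\partial_nu_\alpha=0$. With $S_\alpha=\{0<u_\alpha<1\}$, there is $r_\alpha\ge0$ such that*
$$\lambda\Delta u_\alpha=\big(p_\alpha+r_\alpha(1-2u_\alpha)\big)1_{S_\alpha},\tag{2.2}$$
*$p_\alpha\ge-r_\alpha$ a.e. on $\{u_\alpha=0\}$, and $p_\alpha\le r_\alpha$ a.e. on $\{u_\alpha=1\}$. System (1.1) holds with*
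$$q_\alpha=-r_\alpha u_\alpha1_{S_\alpha}-p_\alpha1_{\{u_\alpha=1\}}\in L^2(\Omega).\tag{2.3}$$
*Unless $u_\alpha\equiv\frac12$ and $\alpha=|\Omega|/4$, every pair $(q',r')$ satisfying (1.1) has $r'=r_\alpha$ and $q'=q_\alpha$ on $C(\overline\Omega)$.*

*Proof.* We use the resolvent argument of Brezis and Stampacchia [9]. Let $f=p_\alpha+r(1-2u)$. For $t>0$ let $v$ solve $v-t\Delta v=u$, $\partial_nv=0$. The maximum principle gives $v\in K$, so by (2.1)
$$-\lambda t\|\Delta v\|^2=\lambda(\nabla v,\nabla(v-u))_2\ge\lambda(\nabla u,\nabla(v-u))_2\ge-t(f,\Delta v)_2 .$$
Hence $\lambda\|\Delta v\|\le\|f\|$. Letting $t\to0$ gives $u\in H^2$ and $\partial_nu=0$.

By density, $(f-\lambda\Delta u,v-u)_2\ge0$ for every measurable $v$ with $0\le v\le1$. Thus $f-\lambda\Delta u$ vanishes on $S_\alpha$, is nonnegative on $\{u=0\}$, and is nonpositive on $\{u=1\}$. On the last two sets $\Delta u=0$ a.e. This proves (2.2) and the sign conditions. System (1.1) follows from
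$$q_\alpha+ru=(r-p_\alpha)1_{\{u=1\}},\qquad p_\alpha+r(1-u)-\lambda\Delta u+q_\alpha=(p_\alpha+r)1_{\{u=0\}} .$$

Now let $(q',r')$ satisfy (1.1), and let $\phi\in C^1(\overline\Omega)$. If $\phi$ is supported in $\{u>0\}$, testing (1.1a) with $u\pm t\phi$ gives $\langle q'-q_\alpha,\phi\rangle=(r-r')(1-u,\phi)_2$. If it is supported in $\{u<1\}$, (1.1b) gives $\langle q'-q_\alpha,\phi\rangle=(r-r')(u,\phi)_2$. Hence $(r-r')(1-2u)=0$ on $S_\alpha$.

If $r\ne r'$, the constraint is active and the continuous function $u$ takes its values in $\{0,\frac12,1\}$. This is the excluded case. If $r=r'$, a partition of unity gives $q'=q_\alpha$ on $C^1(\overline\Omega)$, hence on $C(\overline\Omega)$. □

**Corollary 2.3.** *For every Lipschitz vector field $Y$ tangent to $\partial\Omega$,*
$$\int_\Omega\Big(\frac\lambda2|\nabla u|^2+rW\Big)\operatorname{div}Y-\lambda\int_\Omega\nabla u\cdot(\nabla Y)\nabla u=\int_\Omega p_\alpha\,Y\cdot\nabla u .\tag{2.4}$$

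*Proof.* Multiply (2.2) by $Y\cdot\nabla u\in H^1$, which vanishes a.e. outside $S_\alpha$, and integrate by parts. □

## 3 Passing to the Limit as $\alpha\to0$

From now on $\lambda=\mu\alpha$ with $\mu>0$ fixed. Let $c=\int_0^1\sqrt W=\pi/8$ and consider

$$(\mathcal Q)\qquad\min_{A\subset\Omega}\ F_*(A):=G(1_A)+\frac{\mu c^2}{2}P(A)^2 .$$

This problem has solutions, by compactness in $BV$. We assume throughout:

**(A1)** *Neither $\emptyset$ nor $\Omega$ solves $(\mathcal Q)$.*

To a solution $E$ we attach
$$L=P(E)>0,\qquad\sigma=\mu c^2L,\qquad p=H^*(H1_E-g).$$

**Remark 3.1.** Suppose that $(\mathcal P)$, with weight $\sigma$, has a solution of perimeter $L>0$. For $\mu=\sigma/(c^2L)$,
$$F_*(A)=G(1_A)+\sigma P(A)-\frac{\sigma L}2+\frac{\sigma}{2L}(P(A)-L)^2 .\tag{3.1}$$
So (A1) holds, and the solutions of $(\mathcal Q)$ are exactly the solutions of $(\mathcal P)$ with perimeter $L$.

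Let $\Phi(t)=c^{-1}\int_0^t\sqrt W$. For $v\in K$ and $\varepsilon>0$ set
$$M_\varepsilon(v):=\frac1{2c}\int_\Omega\Big(\varepsilon|\nabla v|^2+\frac{W(v)}\varepsilon\Big)=\int_\Omega|\nabla\Phi(v)|+\frac1{2c\varepsilon}\big\|\varepsilon|\nabla v|-\sqrt{W(v)}\big\|^2 .$$
We recall from [17, 7] that, for each set $A$ of finite perimeter, there are $v_\varepsilon\in K$ with $v_\varepsilon\to1_A$ in $L^1$ and $M_\varepsilon(v_\varepsilon)\to P(A)$ as $\varepsilon\to0$. For any sequence with these two properties, the last term above tends to $0$, by lower semicontinuity of the total variation. Therefore $\int|\nabla\Phi(v_\varepsilon)|\to P(A)$ and
$$\varepsilon|\nabla v_\varepsilon|^2-c|\nabla\Phi(v_\varepsilon)|\to0,\qquad\varepsilon^{-1}W(v_\varepsilon)-c|\nabla\Phi(v_\varepsilon)|\to0\quad\text{in }L^1 .\tag{3.2}$$

**Proposition 3.2.** *We have $\min(\mathcal P_\alpha)\to\min(\mathcal Q)$. Every sequence $\alpha\to0$ has a subsequence along which $u_\alpha\to1_E$ in $L^2$. Any such $E$ solves $(\mathcal Q)$, and along the subsequence*
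$$M:=c^{-1}\sqrt\alpha\,\|\nabla u_\alpha\|\to L,\qquad\alpha^{-1}\int_\Omega W(u_\alpha)\to1 .$$

*Proof.* Let $A$ solve $(\mathcal Q)$, let $\ell>P(A)$, and take $\varepsilon=\alpha/(c\ell)$. By (3.2), $v_\varepsilon$ is feasible for small $\alpha$, and $F(v_\varepsilon)\to G(1_A)+\frac{\mu c^2}2\ell P(A)$. Hence $\limsup\min(\mathcal P_\alpha)\le\min(\mathcal Q)$.

On the other hand,
$$F(u)=G(u)+\frac{\mu c^2}2M^2,\qquad\int_\Omega|\nabla\Phi(u)|\le M\Big(\frac1\alpha\int_\Omega W\Big)^{1/2}\le M .\tag{3.3}$$
So $\Phi(u_\alpha)$ is bounded in $BV$, and a subsequence of $u_\alpha$ converges in $L^2$. Since $\int W\to0$, the limit is some $1_E$, and $P(E)\le\liminf\int|\nabla\Phi(u)|$. Comparing (3.3) with the upper bound gives all the assertions. □

We fix such a sequence and put
$$\varepsilon=\frac{\alpha}{cM}=\frac{\sqrt\alpha}{\|\nabla u\|},\qquad w=\Phi(u).$$
Then $M_\varepsilon(u)\to L$ and $\lambda/\varepsilon\to\sigma/c$.

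For $\psi\in C([0,1])$ let $\langle\psi\rangle=\int_0^1\psi\Phi'$. Suppose that $\psi$ and $\phi\in C(\overline\Omega)$ take values in $[0,1]$. Lower semicontinuity, applied to the function $\int_0^u\psi\Phi'$, gives
$$\liminf\int_\Omega\phi\,\psi(u)|\nabla w|\ge\langle\psi\rangle\int\phi\,d|\nabla1_E| .$$
The same holds with $1-\phi$ in place of $\phi$, or $1-\psi$ in place of $\psi$. The sum of the four integrals tends to $L$, so each of them converges to its lower bound. With (3.2) we obtain, weakly-star in $\mathcal M(\overline\Omega)=C(\overline\Omega)'$ and for every continuous $\psi$,
$$\lambda\psi(u)|\nabla u|^2\rightharpoonup\sigma\langle\psi\rangle|\nabla1_E|,\qquad\alpha^{-1}\psi(u)W(u)\rightharpoonup L^{-1}\langle\psi\rangle|\nabla1_E| .\tag{3.4}$$

### 3.1 Estimate on $r_\alpha$

**Proposition 3.3.** *Along the sequence, $\alpha r_\alpha\to\sigma L/2$.*

*Proof.* Multiplying (2.2) by $(2u-1)W(u)$ gives
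$$r\int_\Omega(1-4W)W=\lambda\int_\Omega(6W-1)|\nabla u|^2+\int_\Omega p_\alpha(2u-1)W .$$
The last term is $O(\sqrt\alpha)$, since $p_\alpha$ is bounded in $L^2$. As $\langle W\rangle=3/16$, (3.4) yields $\alpha r\,(\frac14+o(1))=\frac18\sigma L+o(1)$. □

### 3.2 Estimates on $q_\alpha$

**Theorem 3.4.** *Assume $\lambda=\mu\alpha$ and (A1), and let $u_\alpha\to1_E$ along a sequence $\alpha\to0$. Then the integral constraint is active for small $\alpha$, and*
$$\alpha r_\alpha\to\frac{\sigma L}2,\qquad\frac{|S_\alpha|}{\alpha}\to8,\qquad q_\alpha\overset{*}{\rightharpoonup}-p\,1_E-2\sigma|\nabla1_E|\quad\text{in }\mathcal M(\overline\Omega).$$
*In particular $q_\alpha$ is bounded in $L^1(\Omega)$, and in no $L^s(\Omega)$ with $s>1$.*

*Proof.* By Proposition 3.3, $r>0$ for small $\alpha$, so the constraint is active. Let $\phi\in C^1(\overline\Omega)$. Multiplying (2.2) by $(1-2u)\phi$ gives
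$$r\int_{S_\alpha}\phi=\int_\Omega(4rW+2\lambda|\nabla u|^2)\phi-\lambda\int_\Omega(1-2u)\nabla u\cdot\nabla\phi-\int_{S_\alpha}p_\alpha(1-2u)\phi .$$
The choice $\phi=1$ shows that $r|S_\alpha|$ is bounded, so $|S_\alpha|\to0$. Since also $\lambda\|\nabla u\|\to0$, the last two terms tend to $0$. By (3.4), $r1_{S_\alpha}\rightharpoonup4\sigma|\nabla1_E|$, and therefore $|S_\alpha|/\alpha\to8$.

Multiplying (2.2) by $\phi$ gives, in the same way, $r(1-2u)1_{S_\alpha}\rightharpoonup0$. Hence $ru1_{S_\alpha}\rightharpoonup2\sigma|\nabla1_E|$. Finally $p_\alpha1_{\{u=1\}}\to p1_E$ in $L^1$, and we conclude by (2.3). The limit has a nonzero singular part, which excludes an $L^s$ bound. □

## 4 Expansion of the Multiplier

In this section we also assume:

**(A2)** *$H^*$ is continuous from $L^2(\Omega)$ to $C^k(\overline\Omega)$ for every $k$.*

This holds for $H=BH_o$ when $\Omega$ lies in the meridian half-plane $\{\xi_1>0\}$ and $B$ has a smooth kernel, for instance a Gaussian. Indeed,
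$$(H^*v)(\xi)=2\xi_1\int_{-\pi/2}^{\pi/2}(B^*v)(\xi_1\sin t,\xi_2)\,dt .$$
By duality, (A2) implies $\|Hv\|\le C\|v\|_{L^1}$. Constants $C$ never depend on $\alpha$.

### 4.1 The Limit Contour

**Proposition 4.1.** *Let $E$ solve $(\mathcal Q)$. After modification of $E$ on a null set, $\Gamma=\overline{\partial E\cap\Omega}$ is a finite disjoint union of smooth closed curves in $\Omega$ and smooth arcs meeting $\partial\Omega$ orthogonally at their endpoints. Let $\gamma$ be an arclength parametrization, let $\nu$ be the normal pointing into $E$, and write $\gamma''=\kappa\nu$. Then*
$$\sigma\kappa+p=0\quad\text{on }\Gamma .\tag{4.1}$$

*Proof.* Minimality gives $P(E)^2-P(A)^2\le C|A\triangle E|$. Since $L>0$, it follows that $P(E)\le P(A)+C_1|A\triangle E|$ for all $A$. Thus $E$ is the only minimizer of $P(A)+2C_1\int_A(1-2\cdot1_E)$ among sets of area $|E|$.

We use [13, Theorem 1.2] in the planar isotropic case without adhesion. It states that the relative perimeter plus a bounded potential has, at fixed area, a minimizer for which $\Gamma$ is a $C^{1,1/2}$ one-dimensional manifold with boundary $\Gamma\cap\partial\Omega$, orthogonal to $\partial\Omega$. The singular set there is $\mathcal H^0$-null, hence empty. The first variation of $F_*$ gives (4.1) weakly. This is an ordinary differential equation for $\gamma$ with smooth right-hand side, so $\gamma$ is smooth up to the endpoints. □

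Let $\kappa_\Omega$ be the curvature of $\partial\Omega$, positive for a disc. For a solution $E$ of $(\mathcal Q)$ we define
$$\Lambda(E)=-\frac4{\pi^2L^2}\Big[(\pi^2-6)\,\sigma\Big(\int_\Gamma\kappa^2+\frac23\sum_{\Gamma\cap\partial\Omega}\kappa_\Omega\Big)+2(\pi^2-8)\int_\Gamma\partial_\nu p\Big].\tag{4.2}$$

We need coordinates near $\Gamma$ that respect $\partial\Omega$. Prolong the arcs slightly and start from $(x,s)\mapsto\gamma(x)+s\nu(x)$. Near an initial endpoint $x=0$, the domain is $\{x>\ell(s)\}$, with $\ell(0)=\ell'(0)=0$ and $\ell''(0)=\kappa_\Omega$. There we replace the normal segments by the curves $s\mapsto(x+\chi(x)\ell(s),s)$, where $0\le\chi\le1$ is a cut-off equal to $1$ near $0$. We do the same at all endpoints, and parametrize the transversal curves by arclength.

The result is a diffeomorphism $\Psi$ from $\Gamma\times[-\delta_0,\delta_0]$ onto a neighbourhood of $\Gamma$ in $\overline\Omega$, in which $E=\{s>0\}$. The unit field $X=\Psi_s$ equals $\nu$ on $\Gamma$ and is tangent to $\partial\Omega$. Let $\tau$ be the unit field orthogonal to $X$ that extends $\gamma'$, and write
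$$\Psi_x=D\tau+bX,\qquad X_s=k\tau .$$
The area element is $D\,dx\,ds$, and $\nabla v=v_sX+D^{-1}(v_x-bv_s)\tau$. From $\Psi_{xs}=X_x\perp X$ and $X_{xs}=X_{sx}$ we get
$$b_s=kD,\qquad\partial_\tau X=(D_s/D)\,\tau,\qquad(D_s+bk)_s=k_x .\tag{4.3}$$
In particular, at $s=0$,
$$D=1,\qquad b=0,\qquad D_s=-\kappa=p/\sigma,\qquad D_{ss}=k_x-k^2 .\tag{4.4}$$
On $\Gamma$ we have $k=\chi\kappa_\Omega$ near an initial endpoint, $k=-\chi\kappa_\Omega$ near a final one, and $k=0$ elsewhere. Hence $\int_\Gamma k_x=-\sum\kappa_\Omega$. Moreover $\int_\Gamma k^2$ can be made arbitrarily small by shrinking the supports of the cut-offs.

The transition profile is $U_0(y)=\frac12(1+\sin y)$ for $|y|\le\frac\pi2$, extended by $0$ and $1$. It solves $U_0'=\sqrt{W(U_0)}$. Put $j(t)=(t-\Phi(t))/\sqrt{W(t)}$, so that $j^2\le CW$ and $\int_0^1j=0$. We shall use
$$\beta_0=\int j(U_0)^2=\frac{10-\pi^2}{\pi},\qquad\beta_1=\int y^2\,\Phi(U_0)'=\frac{\pi^2-6}{12},\qquad\beta_2=\int y^2U_0'=\frac{\pi^2-8}4 .$$
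For $\beta_0$, write $j(U_0)=f/\cos y$ with $f=\sin y-\frac2\pi(y+\sin y\cos y)$. Integration by parts gives the elementary integral $\beta_0=-2\int_{-\pi/2}^{\pi/2}f\sin y\,(1-\frac4\pi\cos y)\,dy$.

Finally set
$$I_1=\frac12\int_\Gamma\big(\sigma\beta_1D_{ss}-\beta_2(pD)_s\big),\qquad I_2=\frac{c\beta_0}{2\sigma}\int_\Gamma p^2,\qquad\vartheta=\frac{\sigma\beta_1}2\int_\Gamma k^2 .$$
By (4.4) and $\beta_2+c\beta_0=(\pi^2-6)/8$,
$$I_1-I_2+\vartheta=(cL)^2\Lambda(E).\tag{4.5}$$
We always let $\alpha\to0$ in fixed coordinates, and only afterwards let $\vartheta\to0$. Note that $I_2$ does not depend on the coordinates.

### 4.2 Upper Estimate

For a unit vector field $N$ and $z=\varepsilon\nabla v-\sqrt{W(v)}\,N$,
$$M_\varepsilon(v)=\int_\Omega\nabla\Phi(v)\cdot N+\frac1{2c\varepsilon}\int_\Omega|z|^2 .\tag{4.6}$$
This way of completing the square is familiar from relative energy methods; see [14].

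**Proposition 4.2.** *For every solution $E$ of $(\mathcal Q)$, $\min(\mathcal P_\alpha)\le\min(\mathcal Q)+\Lambda(E)\alpha^2+o(\alpha^2)$.*

*Proof.* In this proof $\varepsilon$ is a free parameter. Define a Lipschitz function $\zeta$ on $[-\frac\pi2,\frac\pi2]$ by $\zeta'=-j(U_0)/U_0'$ and $\int\zeta\,\Phi(U_0)'=0$. Then
$$\int\zeta U_0'=-\int\zeta'\,(U_0-\Phi(U_0))=\beta_0 .$$
Let $v=U_0(y)$ at the point $(x,s)$ with
$$s=\varepsilon y+\varepsilon^2\frac{c\,p(x,0)}\sigma\zeta(y),\qquad|y|\le\frac\pi2,$$
and let $v=1_E$ outside this strip. For small $\varepsilon$ we have $v\in K$. The quantity $\int W(v)=cL\varepsilon+O(\varepsilon^2)$ is continuous in $\varepsilon$, so we can choose $\varepsilon\sim\alpha/(cL)$ with $\int W(v)=\alpha$.

Take $N=X$. In the strip,
$$z\cdot X=\varepsilon\frac{cp}\sigma j(U_0)+O(\varepsilon^2),\qquad z\cdot\tau=-\varepsilon kyU_0'+O(\varepsilon^2).$$
Also $\int_\Omega\nabla\Phi(v)\cdot X=\iint D\,\Phi(U_0)'\,dy\,dx$. Expanding $D$ in (4.6) and using $U_0'^2=c\,\Phi(U_0)'$, we find
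$$\sigma(M_\varepsilon(v)-L)=\varepsilon^2\Big(\frac{\sigma\beta_1}2\int_\Gamma D_{ss}+I_2+\vartheta\Big)+O(\varepsilon^3).$$
For $\phi\in C^2(\overline\Omega)$, integration by parts in $s$ gives
$$(\phi,v-1_E)_2=-\iint\Big(\int_0^s\phi D\Big)U_0'\,dy\,dx=-\varepsilon^2\int_\Gamma\Big(\frac{c\beta_0}\sigma p\phi+\frac{\beta_2}2(\phi D)_s\Big)+O(\varepsilon^3\|\phi\|_{C^2}).$$
By (A2), $\|H(v-1_E)\|=O(\varepsilon^2)$. Thus $G(v)=G(1_E)+(p,v-1_E)_2+O(\varepsilon^4)$. Finally $\alpha\|\nabla v\|^2\le c^2M_\varepsilon(v)^2$, so
$$F(v)\le F_*(E)+\varepsilon^2(I_1-I_2+\vartheta)+O(\varepsilon^3).$$
We conclude by (4.5). □

### 4.3 Localization of the Grey Zone

We return to a sequence $u=u_\alpha\to1_E$, with $M,\varepsilon,w$ as in Section 3. The constraint is active, so
$$\varepsilon^2\|\nabla u\|^2=\int_\Omega W=\alpha,\qquad M_\varepsilon(u)=M .\tag{4.7}$$
The next lemma is an analogue of the uniform convergence theorem of [11]. Its first step adapts the nondegeneracy argument for the obstacle problem [10].

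**Lemma 4.3.** *Outside any given neighbourhood of $\Gamma$, $u_\alpha=1_E$ for small $\alpha$.*

*Proof.* Balls are taken relative to $\overline\Omega$. By Theorem 3.4, $r\varepsilon\to\sigma/(2c)$, and by (A2), $p_\alpha$ is uniformly bounded. So (2.2) reads
$$\varepsilon^2\Delta u=(\tfrac12-u+o(1))1_{S_\alpha},$$
with a uniform $o(1)$. Local elliptic estimates for the Neumann problem at scale $\varepsilon$ give $u\in C^1(\overline\Omega)$ and $|\nabla u|\le C/\varepsilon$.

*First step.* We claim that
$$\int_{B(\xi_0,4\varepsilon)}W\ge\varepsilon^2/C\qquad\forall\xi_0\in S_\alpha .\tag{4.8}$$
By the gradient bound, it suffices to find a point of $\overline B(\xi_0,3\varepsilon)$ where $\frac14\le u\le\frac34$. Suppose there is none and, by symmetry, that $0<u(\xi_0)<\frac14$.

The exterior ball condition gives $2(\xi-\xi_0)\cdot n(\xi)\ge-C_0|\xi-\xi_0|^2$ for $\xi\in\partial\Omega$. Fix a smooth $\chi_0$ with $\partial_n\chi_0=C_0$, and put
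$$f(\xi)=\frac{|\xi-\xi_0|^2}{30\varepsilon^2}\,e^{\chi_0(\xi)-\chi_0(\xi_0)} .$$
Then $\partial_nf\ge0$. For small $\alpha$, $\varepsilon^2\Delta f\le\frac16$ in the ball, and $f>\frac14$ where $|\xi-\xi_0|=3\varepsilon$.

Let $\phi=(u-f)^+$ on $\{u<\frac14\}\cap B(\xi_0,3\varepsilon)$, and $\phi=0$ elsewhere. This function is Lipschitz and positive at $\xi_0$. Where it is positive, $\varepsilon^2\Delta u\ge\frac15$. Hence
$$\|\nabla\phi\|^2=-\int_\Omega\phi\,\Delta(u-f)-\int_{\partial\Omega}\phi\,\partial_nf<0,$$
a contradiction.

*Second step.* Fix $\xi_0\in\overline\Omega\setminus\Gamma$ and a small $\rho>0$. By (3.4), $\int_{B(\xi_0,\rho)}W=o(\varepsilon)$. So some annulus of width $12\varepsilon$ between the radii $\rho/2$ and $\rho$ carries $W$-mass $o(\varepsilon^2)$. By (4.8), its middle third $\{\rho'\le|\xi-\xi_0|\le\rho'+4\varepsilon\}$ does not meet $S_\alpha$. Let $B'=B(\xi_0,\rho')$. Integrating (4.8) over the centres in $S_\alpha\cap B'$ gives $|S_\alpha\cap B'|\le C\int_{B'}W$.

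Take a smooth field $Y$ near $\xi_0$, tangent to $\partial\Omega$, with $Y(\xi_0)=0$ and $\nabla Y(\xi_0)=\mathrm{Id}$. If $\xi_0\in\partial\Omega$, use the radial field of a chart that flattens the boundary. Cut $Y$ off within the middle third of the annulus. In dimension two, the gradient terms of (2.4) cancel when $\nabla Y=\mathrm{Id}$. Therefore
$$r\int_{B'}W\le C\rho\int_{B'}\big(\lambda|\nabla u|^2+|\nabla u|\big)\le\frac{C\rho}{\varepsilon}|S_\alpha\cap B'|\le C\rho\,r\int_{B'}W,$$
with $C$ independent of $\rho$. If $\rho$ was chosen small enough, then $W=0$ in $B'$.

Thus $u$ is identically $0$ or identically $1$ on a fixed connected neighbourhood of $\xi_0$. By the $L^2$ convergence it equals $1_E$ there for small $\alpha$. Compactness ends the proof. □

### 4.4 A One-Dimensional Estimate

**Lemma 4.4.** *Let $R\ge2$ and let $U:\mathbb R\to[0,1]$ be Lipschitz, with $U=1_{y>0}$ for $|y|\ge R$ and $\int(\Phi(U)-1_{y>0})=0$. Put $Z=U'-\sqrt{W(U)}$ and $\varrho=\int Z^2$. For every $\eta>0$,*

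*(a)* $\int|y|\,|U-U_0|\le\eta+C_\eta R^2\varrho$,

*(b)* $\int y^2W(U)\le C+CR^2\varrho$,

*(c)* $\big|\int(U-1_{y>0})\big|\le\sqrt{(\beta_0+\eta)\varrho}+C_\eta\varrho$,

*with constants independent of $U$ and $R$.*

*Proof.* We have $\int(U'^2+W(U))=2c+\varrho$. Since $\int j(U)U'=\int_0^1j=0$,
$$\Big|\int(U-1_{y>0})\Big|=\Big|\int j(U)\sqrt{W(U)}\Big|=\Big|\int j(U)Z\Big|\le\Big(\varrho\int j(U)^2\Big)^{1/2}.\tag{4.9}$$
As $j^2\le CW$, these facts give (a)–(c) whenever $\varrho$ exceeds a fixed positive number. It remains to treat small $\varrho$.

Choose $y_0$ with $U(y_0)=\frac12$. A descent of $U$ from $\frac12$ to $\frac14$ would contribute at least $2c(\Phi(\frac12)-\Phi(\frac14))$ to $\varrho$, so $U\ge\frac14$ on $[y_0,\infty)$. On this half-line, $e(y)=\int_y^\infty(U'^2+W(U))$ satisfies
$$e(y)-\varrho\le2c\,(1-\Phi(U(y)))\le CW(U(y))^{3/2}\le C(-e'(y))^{3/2}.$$
So $(e-\varrho)^{1/3}$ decreases at a definite rate as long as it is positive. Hence $e(y_0+C_2)\le\varrho$ for an absolute constant $C_2\ge2$. The same argument applies on the left, and we obtain
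$$\int_{|y-y_0|>C_2}\big(W(U)+|U-1_{y>y_0}|\big)\le C\varrho .\tag{4.10}$$

Along any sequence with $\varrho\to0$, the functions $U(y_0+\cdot)$ are bounded in $H^1(-C_2,C_2)$. Their uniform cluster points solve $U'=\sqrt{W(U)}$ with $U(0)=\frac12$, so they equal $U_0$. With (4.10) this gives $U(y_0+\cdot)-U_0\to0$ in $L^1(\mathbb R)$ and $\int j(U)^2\to\beta_0$. The centring condition then forces $y_0\to0$.

Now (c) follows from (4.9). For (a) and (b), use the uniform convergence on $|y-y_0|\le C_2$ and (4.10) on the complement. □

### 4.5 Lower Estimate

Since $E$ may be degenerate, we have no rate for the distance from $S_\alpha$ to $\Gamma$. We therefore compare $u$ with a set $\tilde E$ built from $u$ itself.

By Lemma 4.3 there are $\delta=\delta_\alpha\to0$, with $\delta\ge\varepsilon$, such that $u=1_E$ outside $\{|s|<\delta\}$. For a function $\varphi(x,s)$ put $\overline\varphi(x)=\int\varphi\,w_s\,ds$. Define
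$$h(x)=\int s\,w_s\,ds=\delta-\int_{-\delta}^{\delta}w\,ds,\qquad V=(V_1,V_2)=(\overline D,\ h'+\overline b).$$
Then $|h|\le\delta$, $\int(w-1_{s>h})\,ds=0$, and $V=(1,h')+O(\delta)$. Moreover
$$\int(\nabla w\cdot X)D\,ds=V_1,\qquad\int(\nabla w\cdot\tau)D\,ds=-V_2 .\tag{4.11}$$
Hence $(L^2+\|h'\|_{L^1}^2)^{1/2}\le\int_\Gamma|V|+C\delta\le M+C\delta$, and so
$$\omega:=\delta+\|h'\|_{L^1(\Gamma)}+|M-L|\to0 .$$

We remove the steep part of $h$. Let $\Sigma=\{|h'|>\sqrt\omega\}$ and $d=\int_\Sigma|h'|\le\omega$. On each component $\Gamma_i$ of $\Gamma$, let $\tilde h$ agree with $h$ at one point and satisfy
$$\tilde h'=h'1_{\Gamma\setminus\Sigma}+\frac1{|\Gamma_i|}\int_{\Sigma\cap\Gamma_i}h' .$$
This is consistent on closed curves, and $|\tilde h-h|\le2d$. Let $\tilde E$ equal $\{s>\tilde h(x)\}$ in the coordinate neighbourhood and $E$ outside it. Define $\theta(x)$ by
$$\tilde V:=\big(D(x,\tilde h),\ \tilde h'+b(x,\tilde h)\big)=|\tilde V|(\cos\theta,\sin\theta).$$
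Then $\tilde L:=P(\tilde E)=\int_\Gamma|\tilde V|=L+O(\omega)$, and
$$\|\theta\|_{L^\infty}\le C\sqrt\omega,\qquad\|\theta\|_{L^1}\le C\omega,\qquad|\theta|\le C\omega\ \text{ on }\Sigma .\tag{4.12}$$

Put $N=\cos\theta\,X-\sin\theta\,\tau$ and $z=\varepsilon\nabla u-\sqrt W N=z_XX+z_\tau\tau$. Set
$$\mathcal R_X=\frac{\|z_X\|^2}{2c\varepsilon},\qquad\mathcal R_\tau=\frac{\|z_\tau\|^2}{2c\varepsilon},\qquad\mathcal R=\mathcal R_X+\mathcal R_\tau,\qquad\mathcal E=\varepsilon^2+\mathcal R,$$
and $m(x)=\int(u-1_{s>h})\,ds$. A function $\varphi(x,s)$ depending on $\alpha$ is called *regular* if it is measurable in $x$ and its $s$-derivatives of order at most three are uniformly bounded.

**Lemma 4.5.**

*(i)* $d\le C\mathcal R/\sqrt\omega$.

*(ii)* $\|m\|_{L^1}=O(\mathcal E)$ *and* $\big|\int_\Gamma pm\big|\le2\varepsilon\sqrt{I_2\,\sigma\mathcal R_X}+o(\mathcal E)$.

*(iii)* $\int_\Gamma|V-\tilde V|\le C(\mathcal E+d)$ *and* $\int_\Gamma|\theta|\,|V-\tilde V|=o(\mathcal E)$.

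*(iv) Let $\varphi,\psi$ be regular, with $|\varphi_s-p(x,0)|+|\psi_s-p(x,0)|\le C(\omega+|\theta|+|s|)$. Then*
$$\int_\Gamma\Big[\int(\varphi w_s-\psi u_s)\,ds-(\varphi-\psi)(x,\tilde h)\Big]dx=\int_\Gamma pm+\frac{\varepsilon^2}2\int_\Gamma(\beta_1\varphi_{ss}-\beta_2\psi_{ss})(x,0)\,dx+o(\mathcal E).$$

*Proof.* (i) Let $e_\theta=(\cos\theta,\sin\theta)$. On $\Sigma$, (4.12) gives $|V\wedge e_\theta|\ge|h'|/2$. Therefore
$$|V|-V\cdot e_\theta\ge\frac{|V\wedge e_\theta|^2}{2|V|}\ge\frac{\sqrt\omega\,|h'|}{C}.$$
By (4.11), the left side is at most
$$\int(|\nabla w|-\nabla w\cdot N)D\,ds\le\frac1{2c\varepsilon}\int|z|^2D\,ds .$$
We integrate over $\Sigma$.

(ii) For each $x$, apply Lemma 4.4 with $R=2\delta/\varepsilon$ to $U(y)=u(x,h+\varepsilon y/\cos\theta)$, extended by $0$ and $1$. Here $Z=z_X/\cos\theta$, so
$$\int_\Gamma\varrho\,dx=(2c+o(1))\mathcal R_X .$$
Also $m=\frac{\varepsilon}{\cos\theta}\int(U-1_{y>0})$. Both assertions follow from (c) and the Cauchy–Schwarz inequality, since $\eta$ is arbitrary.

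(iii) By (a), the functions
$$\int|s-h|\,|w-1_{s>h}|\,ds\qquad\text{and}\qquad\int|s-h|\,|u-1_{s>h}|\,ds$$
differ in $L^1(\Gamma)$ from $\varepsilon^2\beta_1/2$ and $\varepsilon^2\beta_2/2$, respectively, by at most $(C\eta+o(1))\varepsilon^2+C_\eta\delta^2\mathcal R$. These differences are therefore $o(\mathcal E)$.

For regular $\psi$, write $\int\psi u_s\,ds=\psi(x,h)-\int\psi_s(u-1_{s>h})\,ds$ and expand $\psi_s$ about $h$. The product $(s-h)(u-1_{s>h})$ is nonpositive and vanishes for $|s-h|>2\delta$. The same applies to $w$. Up to errors $o(\mathcal E)$ in $L^1(\Gamma)$, we obtain for regular $\varphi$ and $\psi$
$$\begin{aligned}\int\varphi w_s\,ds&=\varphi(x,h)+\tfrac12\varepsilon^2\beta_1\varphi_{ss}(x,0),\\ \int\psi u_s\,ds&=\psi(x,h)-\psi_s(x,h)\,m+\tfrac12\varepsilon^2\beta_2\psi_{ss}(x,0).\end{aligned}\tag{4.13}$$
Now
$$|V-\tilde V|\le|\overline D-D(x,h)|+|\overline b-b(x,h)|+Cd+|h'|1_\Sigma .$$
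By (4.13), the first two terms are $O(\mathcal E)$ in $L^1$, which gives the first assertion. For the second, (4.12) and (i) bound the integral by $C\sqrt\omega\,\mathcal E+C\omega d\le C\sqrt\omega\,\mathcal E$.

(iv) Subtract the two relations (4.13). Since $\psi_s(x,h)\to p(x,0)$ uniformly, (ii) allows us to replace $\psi_s(x,h)m$ by $pm$. Replacing $(\varphi-\psi)(x,h)$ by $(\varphi-\psi)(x,\tilde h)$ costs at most
$$Cd\int_\Gamma(\omega+|\theta|)\le C\omega d=o(\mathcal E).\qquad\square$$

**Proposition 4.6.** *We have $\mathcal R=O(\varepsilon^2)$, $d=O(\varepsilon^{3/2})$ and*
$$F(u_\alpha)\ge\min(\mathcal Q)+\varepsilon^2(I_1-I_2)+o(\varepsilon^2).\tag{4.14}$$
*Moreover*
$$\limsup\frac{\sigma\mathcal R_\tau+F_*(\tilde E)-\min(\mathcal Q)}{\varepsilon^2}\le\vartheta,\qquad\limsup\Big|\frac1{\varepsilon^2}\int_\Gamma pm+2I_2\Big|\le\vartheta+2\sqrt{I_2\vartheta}.\tag{4.15}$$

*Proof.* Let $\tilde\sigma=\mu c^2\tilde L$ and $\tilde p=H^*(H1_{\tilde E}-g)$. Then $\tilde\sigma=\sigma+O(\omega)$, and $\tilde p=p+O(\omega)$ in every $C^k$. By (3.3) and convexity,
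$$F(u)\ge F_*(\tilde E)+\tilde\sigma(M-\tilde L)+(\tilde p,u-1_{\tilde E})_2 .$$
By (4.6), (4.7), (4.11) and Lemma 4.5(iii),
$$M-\tilde L=\mathcal R+\int_\Gamma(V-\tilde V)\cdot e_\theta=\mathcal R+\int_\Gamma\big(\overline D-D(x,\tilde h)\big)+o(\mathcal E).\tag{4.16}$$
With $\psi=\int_0^s\tilde pD$ we have
$$(\tilde p,u-1_{\tilde E})_2=\int_\Gamma\Big[\psi(x,\tilde h)-\int\psi u_s\,ds\Big]dx .$$
Since $\sigma D_s=p$ on $\Gamma$, Lemma 4.5(iv) applies to $\varphi=\tilde\sigma D$ and this $\psi$. It gives
$$F(u)\ge F_*(\tilde E)+\sigma\mathcal R+\int_\Gamma pm+\varepsilon^2I_1+o(\mathcal E).$$
Together with Proposition 4.2 and Lemma 4.5(ii), this yields $\sigma\mathcal R\le C\varepsilon^2+C\varepsilon\sqrt{\mathcal R}+o(\mathcal R)$. Hence $\mathcal R=O(\varepsilon^2)$. As $\omega\ge\varepsilon$, Lemma 4.5(i) gives $d=O(\varepsilon^{3/2})$.

Put $Q=\sqrt{\sigma\mathcal R_X}/\varepsilon$. The last displayed inequality becomes
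$$\begin{aligned}\frac{F(u)-\min(\mathcal Q)}{\varepsilon^2}-(I_1-I_2)\ge{}&\frac{\sigma\mathcal R_\tau+F_*(\tilde E)-\min(\mathcal Q)}{\varepsilon^2}+(Q-\sqrt{I_2})^2\\&+\Big(\frac1{\varepsilon^2}\int_\Gamma pm+2Q\sqrt{I_2}\Big)+o(1).\end{aligned}$$
The first two terms on the right are nonnegative. The third is at least $-o(1)$, by Lemma 4.5(ii). This proves (4.14). By Proposition 4.2 and (4.5), the left side is at most $\vartheta+o(1)$. So is each of the three terms, which gives (4.15). □

### 4.6 The Expansion of $r_\alpha$

An expansion of the optimal value cannot simply be differentiated in $\alpha$. We obtain the multiplier from a domain variation, as in [16], using here a field that dilates the grey zone about $\partial\tilde E$.

**Theorem 4.7.** *Assume $\lambda=\mu\alpha$, (A1) and (A2). The functional (4.2) attains its minimum $\Lambda_*$ on the set of solutions of $(\mathcal Q)$. For any choice of solutions $u_\alpha$ of $(\mathcal P_\alpha)$, the multiplier in (1.1) satisfies, as $\alpha\to0$,*
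$$r_\alpha=\frac\mu2\|\nabla u_\alpha\|^2-2\Lambda_*\alpha+o(\alpha),\tag{4.17}$$
*and*
$$\min(\mathcal P_\alpha)=\min(\mathcal Q)+\Lambda_*\alpha^2+o(\alpha^2).\tag{4.18}$$
*Every $L^2$ cluster point of $(u_\alpha)$ is of the form $1_E$, where $E$ solves $(\mathcal Q)$ and $\Lambda(E)=\Lambda_*$.*

*Proof.* By Proposition 3.2, it suffices to argue along a sequence with $u_\alpha\to1_E$. Recall that $\alpha/\varepsilon\to cL$. Letting $\vartheta\to0$ in (4.14) and (4.5) gives
$$\liminf\alpha^{-2}\big(F(u_\alpha)-\min(\mathcal Q)\big)\ge\Lambda(E).$$
Proposition 4.2 bounds the upper limit by $\Lambda(A)$ for every solution $A$ of $(\mathcal Q)$. This proves $\Lambda(E)=\Lambda_*$ and (4.18).

We turn to (4.17). Let $\hat\sigma=\mu c^2M=\sigma+O(\omega)$, and note that
$$\frac\mu2\|\nabla u\|^2=\frac\lambda{2\varepsilon^2}=\frac{\hat\sigma}{2c\varepsilon}.$$
Set
$$r'=r-\frac\mu2\|\nabla u\|^2,\qquad T=(\varepsilon^2|\nabla u|^2+W)\,\mathrm{Id}-2\varepsilon^2\nabla u\otimes\nabla u,\qquad t=s-\tilde h(x).$$
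We use (2.4) with $Y=tX$, cut off in $\{|s|>\delta_0/2\}$. This field is Lipschitz and tangent to $\partial\Omega$. All integrands vanish outside $\{|s|\le\delta\}$. On that set $t=o(1)$ and $\operatorname{div}Y=1+tD_s/D$. Hence
$$-(1+o(1))\,\alpha r'=\frac{\hat\sigma}{2c\varepsilon}\int_\Omega T:\nabla Y-\iint t\,p_\alpha D\,u_s\,ds\,dx .\tag{4.19}$$

Define $a(x,s)$ by
$$tk-\frac{\tilde h'+b}{D}=-\tan\theta+ta .$$
The two sides agree at $t=0$, so $a$ is regular. Since $b_s=kD$, we have $a=O(\sqrt\omega+|s|)$. By (4.3),
$$T:\nabla Y=\frac{T(X,N)}{\cos\theta}+t\Big(\frac{D_s}DT(\tau,\tau)+a\,T(X,\tau)\Big).\tag{4.20}$$

*First term of (4.20).* Let $N^\perp=\sin\theta\,X+\cos\theta\,\tau$. From $X=\cos\theta\,N+\sin\theta\,N^\perp$ we get
$$\frac{T(X,N)}{\cos\theta}=W-\varepsilon^2|\nabla u|^2+2(z\cdot N^\perp)^2-2\tan\theta\,\big[(z\cdot N)(z\cdot N^\perp)+c\varepsilon\nabla w\cdot N^\perp\big].$$
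By (4.7), $W-\varepsilon^2|\nabla u|^2$ has integral zero. By (4.11),
$$\int(\nabla w\cdot N^\perp)D\,ds=(V-\tilde V)\cdot(\sin\theta,-\cos\theta).$$
Since $\theta\to0$ uniformly, Lemma 4.5(iii) gives
$$\frac1{2c\varepsilon}\int_\Omega\frac{T(X,N)}{\cos\theta}=2\mathcal R_\tau+o(\varepsilon^2).$$

*Second term of (4.20).* Using $c\,w_s=\sqrt W\,u_s$, we compute
$$T(\tau,\tau)=2c\varepsilon\cos\theta\,w_s+2\sin\theta\sqrt W z_\tau+z_X^2-z_\tau^2,\qquad T(X,\tau)=2c\varepsilon\sin\theta\,w_s-2\varepsilon u_sz_\tau .$$
The terms containing $w_s$ contribute $\iint\varphi w_s\,ds\,dx$ to (4.19), where
$$\varphi=\hat\sigma\,t\,(D_s\cos\theta+aD\sin\theta).$$
Because $\theta$, $a$ and $t$ tend to $0$ uniformly on $\{|s|\le\delta\}$, the remaining terms contribute at most
$$\frac{o(1)}\varepsilon\int_\Omega\big(|t|\sqrt W|z|+|z|^2\big)\le o(1)\Big(\frac1\varepsilon\int_\Omega t^2W+\mathcal R\Big).$$
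Lemma 4.4(b) gives $\varepsilon^{-1}\int t^2W\le C(\varepsilon^2+\delta^2\mathcal R+d^2)=O(\varepsilon^2)$. So this contribution is $o(\varepsilon^2)$.

*Conclusion.* We have $p_\alpha=p+O(\delta)$ in every $C^k$. Hence Lemma 4.5(iv) applies to $\varphi$ and $\psi=tp_\alpha D$. Both functions vanish at $s=\tilde h$. On $\Gamma$, $\varphi_{ss}\to2\sigma D_{ss}$ and $\psi_{ss}\to2(pD)_s$ uniformly. Thus (4.19) becomes
$$-(1+o(1))\,\alpha r'=2\sigma\mathcal R_\tau+\int_\Gamma pm+2\varepsilon^2I_1+o(\varepsilon^2).$$
By (4.15) and (4.5),
$$\limsup\Big|\frac{r'}\alpha+2\Lambda(E)\Big|\le\frac{5\vartheta+2\sqrt{I_2\vartheta}}{(cL)^2}.$$
The left side does not depend on the coordinates. Letting $\vartheta\to0$ proves (4.17). □

For most values of $\mu$, the multiplier can be read off from the limit problem alone, up to a vanishing error.

**Corollary 4.8.** *Assume $\lambda=\mu\alpha$ and (A2). For almost every $\mu$ satisfying (A1), and for every $\mu$ given by Remark 3.1, all solutions of $(\mathcal Q)$ have the same perimeter $L$, and*
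$$r_\alpha=\frac{\pi^2\mu L^2}{128\,\alpha}+o(1).$$

*Proof.* Write $e(A)=F_*(A)-\min(\mathcal Q)$. We first show that, for some $L$,
$$|P(A)-L|\le C\sqrt{e(A)}\qquad\text{whenever }e(A)\text{ is small}.\tag{4.21}$$
In the case of Remark 3.1 this follows from (3.1).

In general, the optimal value $f(\mu)$ of $(\mathcal Q)$ is concave, so it has a second order Taylor expansion at almost every $\mu$. At such a point use
$$f(\mu+t)\le f(\mu)+e(A)+\tfrac12t\,c^2P(A)^2$$
with $t=\pm\sqrt{e(A)}$, or with $t\to0^\pm$ if $e(A)=0$. This gives $|\frac12c^2P(A)^2-f'(\mu)|\le C\sqrt{e(A)}$. By (A1), $f'(\mu)>0$, and (4.21) follows.

Along a sequence with $u_\alpha\to1_E$, (4.15) and (4.21) give $\limsup|\tilde L-L|/\varepsilon\le C\sqrt\vartheta$, with $C$ independent of the coordinates. By (4.16) and Lemma 4.5(iii), $M-\tilde L=O(\varepsilon^{3/2})$. Hence $M=L+o(\alpha)$. Since $\frac\mu2\|\nabla u_\alpha\|^2=\mu c^2M^2/(2\alpha)$, the result follows from (4.17). □

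**Remark 4.9.** The orders of the corrections in (4.17) and (4.18) are optimal under (A1) and (A2). Let $E=B(\xi_0,\rho)\Subset\Omega$. Take $Y\in C_c^\infty(\Omega,\mathbb R^2)$ with $|Y|\le1$ and $Y=-\nu$ on $\partial E$. For $t>0$ and a unit vector $e\in L^2(\Omega)$, put
$$p=-\sigma\operatorname{div}Y+t(|\xi-\xi_0|^2-\rho^2),\qquad Hu=(p,u)_2\,e,\qquad g=H1_E-e .$$
Then $H^*(H1_E-g)=p$, and $E$ is the only minimizer of $\sigma P(A)+\int_Ap$. By convexity of $G$, it is the only solution of $(\mathcal P)$. Hence it is the only solution of $(\mathcal Q)$ for the $\mu$ of Remark 3.1. The number $\Lambda_*=\Lambda(E)$ is a nonconstant affine function of $t$, so it vanishes for at most one $t$.

## 5 Conclusion

Apart from one degenerate case, the multipliers of the relaxed problem are unique, and $q_\alpha$ is a function. With $\lambda=\mu\alpha$ and under (A1), $q_\alpha$ and $\alpha r_\alpha$ converge along subsequences, and a singular measure on the contour appears only in the limit. Under (A2), the number $\frac\mu2\|\nabla u_\alpha\|^2$ approximates $r_\alpha$ with relative error $O(\alpha^2)$, which may be useful in dual methods such as that of [18]. The asymptotic results concern global solutions in the plane. We have not treated their extension to other stationary points, nor the expansion of $r_\alpha$ for the unblurred projection, which does not satisfy (A2).
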